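# Scalability of Game-Theoretic Time Coordination of UAV Systems: A Sharp Threshold and the Growth of Transients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the time-coordination game of Aramyan, Manucharyan, Poghosyan, Bakaryan and Hovakimyan, Unmanned Aerial Vehicles (UAVs) synchronize their virtual times along a Nash equilibrium, and a large discount rate keeps that equilibrium within the speed and acceleration limits. We ask how far apart the virtual times can move before they synchronize, in the worst case over all fixed, connected, undirected networks of at most $N$ vehicles. We assume ideal path following, common positive weights and discount rate, and inactive limits. The answer depends on the sign of an explicit parameter $\kappa$. The worst amplification of the initial spread is bounded for $\kappa>0$ and has exact order $(\log N/\log\log N)^{1/8}$ for $\kappa=0$. For $\kappa<0$ it is $N^{\Theta}$ up to a logarithmic factor, with an explicit $\Theta\in(0,1)$. We also show that every bound on the initial spread admits a single discount rate that makes the unconstrained equilibrium feasible on all these networks if and only if the pace, coordination and effort weights satisfy $w_1^2\ge 2w_2w_3$. On networks of uniformly polynomial volume growth, the amplification is bounded for all parameters.

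## I. Introduction

Cooperative UAV missions often require many vehicles to keep a common schedule. In cooperative path following [3], each vehicle moves along a preplanned trajectory according to its own virtual time. The planned separation between vehicles holds when the virtual times agree. Their largest disagreement during the mission therefore matters as much as their eventual convergence.

Aramyan et al. [1] obtain the virtual times from a discounted differential game. For a complete network, they solve the unconstrained game explicitly and prove exponential convergence. Under a condition on the weights, they then take the discount rate $\alpha$ large enough that this solution obeys the physical limits [1, Theorem 4]. Poghosyan et al. [2] prove exponential stability of the associated model predictive control (MPC) scheme on a fixed connected undirected network, for a one-step horizon and a small time step. Both papers describe the method as scalable, because the computation per vehicle hardly changes with the size of the fleet.

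We ask whether the equilibrium itself is scalable. Do small differences in launch times stay small however many vehicles take part? Can one discount rate serve all fleets? Table I summarizes the answers, with $\kappa$ defined in (3). When $w_1^2<2w_2w_3$, which includes equal weights, every sufficiently large $\alpha$ falls in the last column. The large discount rate that secures feasibility on a given network then causes polynomial amplification on larger ones.

**TABLE I.** The unconstrained equilibrium on fixed, connected, undirected networks of at most $N$ UAVs.

| | $\kappa>0$ | $\kappa=0$ | $\kappa<0$ |
|---|---|---|---|
| Convergence on each network | exponential | exponential | exponential |
| Worst amplification | bounded | order $(\log N/\log\log N)^{1/8}$ | $N^{\Theta}$, up to a factor $O(\log N)$ |
| Initial spread that is always feasible | bounded below | bounded below | $N^{-\Theta}$, up to a factor $O(\log N)$ |

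Size effects are well studied for prescribed feedback laws. String stability concerns amplification along chains [4], and $\kappa\ge0$ is the classical string stability inequality for the transfer function $1/Q$ defined below. Sufficient conditions and designs for size-independent bounds in the maximum norm are given in [5], [6]. Tegling, Bamieh and Sandberg [7] show that growing networks can lose stability for agents of order at least three, and for second-order agents on certain directed graphs. Here every network is stable, and we determine the worst transient over all undirected networks of a given size. To our knowledge, this question has not been studied for the game of [1].

Several of our tools are known. The coefficient estimates, including the power $1/8$ of time, follow Thomée's analysis of difference schemes [8]. Reducing an $\ell^p$ numerical range to pairs of points is the method behind the Liskevich–Perelmuter sector [9], [10]. Our ellipses interpolate the $\ell^p$ spectra of homogeneous trees [11], [12]. Deriving transient growth from an approximate eigenvector is standard [13]. The main work here is to make the upper and lower estimates meet on finite networks, both for $\kappa<0$ and at the threshold.

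Section II formulates the problem. Section III states the results, Section IV gives examples, and Section V concludes. Detailed proofs are in the Appendix.

## II. Preliminaries

### A. Virtual Time and the Communication Network

UAV $i$ tracks the point $x_{d,i}(\gamma_i(t))$ of its desired trajectory, where $\gamma_i$ is its virtual time. The *spread* of a real or complex vector is
$$\operatorname{osc}x=\max_{i,j}|x_i-x_j|.$$
Suppose the desired trajectories have speed at most $v$ and are at least $E$ apart at equal mission times. Then the tracked points are at least $E-v\operatorname{osc}\gamma(t)$ apart, so the spread measures how much of the safety margin may be lost.

**Assumption 1.** The network is a fixed, finite, connected, undirected graph with at least two vertices and neighbor sets $\mathcal N_i$. Loops are allowed.

**Assumption 2.** Path following is ideal. All UAVs have the same discount rate $\alpha>0$, weights $w_1,w_2,w_3>0$, and limits $V_1>1$, $V_2>0$.

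Both assumptions hold throughout. We write
$$d_i=|\mathcal N_i|,\qquad M=\sum_i d_i,\qquad (Px)_i=\frac1{d_i}\sum_{j\in\mathcal N_i}x_j .$$
A network with at most $N$ vertices has $M\le N^2$. The symbol $\|\cdot\|$ denotes the maximum norm and its operator norm, and $\|x\|_p^p=\sum_i d_i|x_i|^p$. We have $\|P\|=1$, and $P$ is self-adjoint for the inner product of $\|\cdot\|_2$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameters in Assumption 2. We write $f\asymp g$ for $cg\le f\le Cg$.

### B. Problem Formulation

**Problem 1** ([1]). UAV $i$ minimizes
$$J_i=\int_0^\infty e^{-\alpha t}\Big(w_1(\dot\gamma_i-1)^2+\frac{w_2}{d_i}\sum_{j\in\mathcal N_i}(\gamma_i-\gamma_j)^2+w_3\ddot\gamma_i^2\Big)dt \tag{1}$$
over $\gamma_i\in H^2(e^{-\alpha t}dt)$ with $\gamma_i(0)=\gamma_i^0$ and $\dot\gamma_i(0)=1$, subject to
$$0\le\dot\gamma_i\le V_1,\qquad |\ddot\gamma_i|\le V_2. \tag{2}$$

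**Problem 2.** The same game without the limits (2).

An equilibrium is an open-loop Nash equilibrium: each $\gamma_i$ minimizes $J_i$ with the other functions held fixed. Proposition 2 shows that it is unique.

**Definition 1.** Consider the equilibrium $\gamma$ of Problem 2 on all networks with at most $N$ vertices. The *amplification* $\operatorname{Amp}(N)$ is the supremum of $\operatorname{osc}\gamma(t)/\operatorname{osc}\gamma^0$ over these networks, all nonconstant $\gamma^0$ and all $t\ge0$. The *tolerance* $\operatorname{Tol}(N)$ is the largest $\Delta$ such that $\gamma$ satisfies (2) on all these networks whenever $\operatorname{osc}\gamma^0\le\Delta$.

## III. Main Approach

### A. Explicit Form of the Equilibrium

Define
$$T=\frac{\alpha w_1}{w_2},\qquad \varepsilon=\frac{w_2}{\alpha^2w_1},\qquad \beta=\frac{w_2w_3}{w_1^2},\qquad \kappa=1+2\varepsilon-2\beta. \tag{3}$$
If $w_1^2\ge2w_2w_3$, then $\kappa>0$ for every $\alpha$. Otherwise $\kappa$ has the sign of $\alpha_c-\alpha$, where
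$$\alpha_c=\sqrt{\frac{2w_1w_2}{2w_2w_3-w_1^2}}. \tag{4}$$

In the time variable $\tau=t/T$, the Euler–Lagrange equations involve the polynomial
$$Q(\mu)=1+\sigma+\beta\sigma^2,\qquad \sigma=\mu-\varepsilon\mu^2. \tag{5}$$
For real $\omega$, direct expansion gives
$$\begin{aligned}
\operatorname{Im}Q(\mathrm i\omega)&=\omega+2\beta\varepsilon\omega^3,\\
|Q(\mathrm i\omega)|^2&=1+\kappa\omega^2+\omega^4\big[(\beta+\varepsilon+\beta\varepsilon^2\omega^2)^2+2\beta\varepsilon^2\big].
\end{aligned}\tag{6}$$

The polynomial $Q$ is invariant under $\mu\mapsto\varepsilon^{-1}-\mu$. On the line $\operatorname{Re}\mu=1/(2\varepsilon)$ it is real and at least $z_0:=Q(1/(2\varepsilon))>1$. Hence, for $|z|<z_0$, exactly two roots of $Q-z$ lie to the left of this line. Let $\chi_z(\mu)=\mu^2+a(z)\mu+b(z)$ have these two roots. Then $a$ and $b$ are holomorphic, they are real for real $z$, and
$$Q(\mu)-z=\beta\varepsilon^2\chi_z(\mu)\chi_z(\varepsilon^{-1}-\mu). \tag{7}$$
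Define $F_\tau(z)$, and write $F^{(k)}_\tau=\partial_\tau^kF_\tau$, by
$$F^{(2)}_\tau+aF^{(1)}_\tau+bF_\tau=0,\qquad F_0=1,\qquad F_0^{(1)}=0. \tag{8}$$
Since $Q(0)=1$, we have $b(1)=0$ and $F_\tau(1)=1$.

The next statement extends the explicit solution in [1, Proposition 3] by diagonalizing $P$.

**Proposition 2.** Each of Problems 1 and 2 has exactly one equilibrium. That of Problem 2 is
$$\gamma(t)=t\mathbf 1+F_{t/T}(P)\gamma^0, \tag{9}$$
and it synchronizes exponentially. If it satisfies (2), it is also the equilibrium of Problem 1.

The proof is in Appendix A.

### B. Amplification of the Initial Spread

For $r>0$, put
$$\theta(z,r)=1-\frac1r\operatorname{arccosh}\frac{|z\cosh r-1|+|z\cosh r+1|}{2},\qquad
\Theta=\sup_{\omega>0,\ r>0}\theta(Q(\mathrm i\omega),r). \tag{10}$$

**Theorem 3.** Under Assumptions 1–2, the following hold for all sufficiently large $N$.

(i) If $\kappa>0$, then $\operatorname{Amp}(N)\le C$.

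(ii) If $\kappa=0$, then
$$\operatorname{Amp}(N)\asymp\Big(\frac{\log N}{\log\log N}\Big)^{1/8}.$$

(iii) If $\kappa<0$, then $0<\Theta<1$ and
$$\frac{cN^\Theta}{\log N}\le\operatorname{Amp}(N)\le CN^\Theta\log N.$$

*Proof.* Subtracting a constant from $\gamma^0$ in (9) gives $\operatorname{osc}\gamma(t)\le\|F_{t/T}(P)\|\operatorname{osc}\gamma^0$. Part (i) therefore follows from Lemma 8(b). Parts (iii) and (ii) are proved in Appendices D and E.

The idea for (iii) is as follows. Although $P$ has real spectrum, its behavior on $\ell^{2/\eta}$ is governed by a complex region $W_\eta$, which is a union of ellipses. Passing from that norm to the maximum norm costs at most $N^\eta$. The number $\Theta$ is the value of $\eta$ at which the region first touches the curve $Q(\mathrm i\mathbb R)$ away from $1$. The touching ellipse determines a network that attains the exponent. ∎

**Remark 4.** The network for the lower bound in (iii) has geometrically growing layers, with consecutive layers completely linked. Only the last layer starts off schedule. Appendix D also shows that, for $\kappa<0$, polynomial growth occurs on trees of bounded degree. All lower bounds in Theorem 3 hold for Problem 1 as well, since scaling down the initial spread makes (9) feasible without changing the ratio.

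### C. One Discount Rate for All Fleets

**Theorem 5.** Let Assumptions 1–2 hold.

(i) If $\kappa\ge0$, then $\inf_N\operatorname{Tol}(N)>0$.

(ii) If $\kappa<0$, then $cN^{-\Theta}/\log N\le\operatorname{Tol}(N)\le CN^{-\Theta}\log N$ for large $N$.

(iii) Fix the weights and the limits. For every $\Delta>0$ there is an $\alpha$ with $\inf_N\operatorname{Tol}(N)\ge\Delta$ if and only if $w_1^2\ge2w_2w_3$. In that case $\operatorname{Tol}(N)\ge c\alpha$ for all $N$ and all $\alpha\ge\sqrt{w_2/w_1}$, with $c$ independent of $\alpha$.

*Proof.* By (9),
$$\dot\gamma-\mathbf 1=T^{-1}F_\tau^{(1)}(P)\gamma^0,\qquad \ddot\gamma=T^{-2}F_\tau^{(2)}(P)\gamma^0,$$
and both operators annihilate constants. The limits hold if $\|\dot\gamma-\mathbf 1\|\le\min(1,V_1-1)$ and $\|\ddot\gamma\|\le V_2$. Thus (i) follows from Lemma 8(d), and (ii) follows from (17) and (18).

If $w_1^2\ge2w_2w_3$, then $\beta\le1/2$, and Lemma 8(d) is uniform for $\varepsilon\le1$. This gives $\operatorname{Tol}(N)\ge c\min(T,T^2)\ge c\alpha$.

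If $w_1^2<2w_2w_3$, part (ii) rules out $\alpha>\alpha_c$. For $\alpha\le\alpha_c$, take two linked UAVs without loops, with initial spread $\Delta$. By (8), $|\ddot\gamma_i(0)|=|\lambda_1\lambda_2|\Delta/2$, where $T\lambda_1,T\lambda_2$ are the roots of $\chi_{-1}$. The numbers $u_j=\lambda_j(\alpha-\lambda_j)$ solve $w_3u^2+w_1u+2w_2=0$. Hence $|\lambda_j|(\alpha_c+|\lambda_j|)\ge|u_j|\ge c$, with $c$ independent of $\alpha$. It follows that $\operatorname{Tol}(2)$ is bounded on $0<\alpha\le\alpha_c$. ∎

### D. Networks of Polynomial Growth

The networks in the lower bounds grow exponentially with the graph distance. The next result shows that fast growth is necessary. It is a quantitative counterpart, for this game, of the independence of $\ell^p$ spectra from $p$ on graphs of subexponential growth [14].

**Proposition 6.** Let $B,D\ge1$, and suppose that
$$\sum_{j:\ \operatorname{dist}(i,j)\le n}d_j\le B(1+n)^D\qquad\text{for all } i \text{ and all } n\ge0 .$$
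Then, whatever the sign of $\kappa$, we have $\|F_\tau^{(k)}(P)\|\le C$ for $\tau\ge0$ and $k=0,1,2$. Here $C$ depends only on $B$, $D$, $\alpha$ and the weights. In particular, on this class of networks the amplification is bounded and the tolerance is bounded below.

The proof is in Appendix F.

## IV. Examples

*1) Complete network.* If $\mathcal N_i=\{1,\dots,N\}$, as in [1], then (9) gives $\operatorname{osc}\gamma(t)=|F_{t/T}(0)|\operatorname{osc}\gamma^0$. This does not depend on $N$, so the threshold cannot be seen on complete networks.

*2) Equal weights.* Here $\beta=1$ and $\kappa=2\alpha^{-2}-1$. The three cases of Theorem 3 are $\alpha<\sqrt2$, $\alpha=\sqrt2$ and $\alpha>\sqrt2$.

*3) Oscillatory but scalable weights.* If $2w_2w_3\le w_1^2<4w_2w_3$, the explicit solution of [1] oscillates. The amplification is nevertheless bounded in $N$ for each $\alpha$.

*4) Weak pace penalty.* Take $\omega=\beta^{-1/2}$ and $r=1.2$ in (10). As $\alpha\to\infty$, we have $Q(\mathrm i\omega)\to\mathrm i\beta^{-1/2}$. Since $\theta(\mathrm iy,r)=1-r^{-1}\operatorname{arcsinh}(y\cosh r)$ for $y>0$,
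$$\liminf_{\alpha\to\infty}\Theta\ge1-1.51\,\frac{w_1}{\sqrt{w_2w_3}}.$$
The exponent can therefore be arbitrarily close to $1$.

*5) Range-limited communication.* Suppose that, at some instant, the UAVs are pairwise at least $E$ apart in $\mathbb R^3$ and linked UAVs are at most $R$ apart. Comparing volumes shows that a graph ball of radius $n$ has at most $(1+2nR/E)^3$ vertices. Proposition 6 applies with $D=3$ and with $B$ depending only on $R/E$.

## V. Conclusion and Future Work

On fixed undirected networks with inactive limits, the sign of $\kappa$ decides whether the transients of the coordination game stay bounded as the fleet grows. The condition $w_1^2\ge2w_2w_3$ is exactly what allows a large discount rate to provide feasibility for all fleet sizes at once.

Three questions remain open. The exponent in Theorem 3(iii) is exact, but the logarithmic factor is not determined. Our upper bounds do not cover equilibria on which the limits bind. Finally, we have not analyzed whether the MPC schemes of [1], [2] have a similar threshold.

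## VI. Appendix: Proofs

Throughout, $k\in\{0,1,2\}$, $\overline{\mathbb D}$ is the closed unit disc, and $\mathcal C=Q(\mathrm i\mathbb R)$. We write $s(z)$ for the largest real part of a root of $\chi_z$.

### A. The Modal Function and Proposition 2

**Lemma 7.**

(a) We have $s<0$ on every connected subset of $\overline{\mathbb D}\setminus\mathcal C$ that meets $[-1,1)$. This includes $[-1,1)$ and, if $\kappa\ge0$, the set $\overline{\mathbb D}\setminus\{1\}$. Near any compact set on which $s<0$, the functions $F^{(k)}_\tau$ and their $z$-derivatives are $O(e^{-c\tau})$.

(b) In a disc about $1$, the roots $\mu_1,\mu_2$ of $\chi_z$ are holomorphic, $\operatorname{Re}\mu_2\le-c$, and
$$F_\tau^{(k)}=U\mu_1^ke^{\tau\mu_1}+(1-U)\mu_2^ke^{\tau\mu_2},\qquad U=\frac{\mu_2}{\mu_2-\mu_1}. \tag{11}$$
Moreover, $U(1)=1$ and $\mu_1(e^\zeta)=\zeta+\frac\kappa2\zeta^2+O(\zeta^3)$. If $\kappa=0$, then
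$$\mu_1(e^\zeta)=\zeta+\nu\zeta^3+O(\zeta^4),\qquad \nu=\tfrac16+2\beta\varepsilon>0. \tag{12}$$

(c) If $\kappa\ge0$ and $z=|z|e^{\mathrm i\phi}\in\overline{\mathbb D}$ is close to $1$, then
$$\operatorname{Re}\mu_1(z)\le-c\,(1-|z|+\kappa\phi^2+\phi^4). \tag{13}$$

(d) For fixed $\beta\le1/2$, these estimates are uniform in $\varepsilon\in(0,1]$.

*Proof.* At $z=1$ the roots of $\chi_z$ are $0$ and the negative solution of $\mu-\varepsilon\mu^2=-1/\beta$. They are simple, which gives (11). We have
$$Q(\mu)=1+\mu+(\beta-\varepsilon)\mu^2-2\beta\varepsilon\mu^3+\beta\varepsilon^2\mu^4.$$
Hence $\log Q=\mu-\frac\kappa2\mu^2+O(\mu^3)$, and $\log Q=\mu-\nu\mu^3+O(\mu^4)$ when $\kappa=0$. Inverting these series proves (b).

The function $s$ is continuous and can vanish only on $\mathcal C$. By (b), it is negative for real $z$ slightly below $1$. By (6), $\mathcal C$ meets the real axis only at $1$, and for $\kappa\ge0$ it meets $\overline{\mathbb D}$ only at $1$. This proves the sign statements in (a). The decay follows from (8), compactness and Cauchy's estimates.

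For (c), write $\mu_1=u+\mathrm i\omega$. Since $(\log Q)'(0)=1$ and $Q(u)>0$, the mean value theorem gives
$$\log|z|=\log|Q(\mathrm i\omega)|+g_1u,\qquad \phi=g_2\omega,$$
with $g_1,g_2\in[1/2,2]$. Now (13) follows from (6).

For (d), the roots of $\chi_z$ are $2\sigma/(1+\sqrt{1-4\varepsilon\sigma})$, where $1+\sigma+\beta\sigma^2=z$ and the square root is principal. If $|z|<5/4$, then $\sigma\notin[1/4,\infty)$. Thus $a$ and $b$ extend continuously to $\varepsilon\in[0,1]$ as holomorphic functions on this disc. The preceding arguments also apply at $\varepsilon=0$, and (6) gives $|Q(\mathrm i\omega)|^2\ge1+\kappa\omega^2+\beta^2\omega^4$ with $\kappa\ge0$ throughout. Compactness of $[0,1]$ gives the uniformity. ∎

*Proof of Proposition 2.* Put $x_i(\tau)=\gamma_i(T\tau)-T\tau$ and
$$\Phi(x)=\int_0^\infty e^{-\tau/\varepsilon}\big(\varepsilon\|x'\|_2^2+\langle(I-P)x,x\rangle+\beta\varepsilon^2\|x''\|_2^2\big)d\tau .$$
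The difference $\Phi-d_iJ_i/(w_2T)$ does not depend on $x_i$. The functional $\Phi$ is convex and differentiable, and in both problems the admissible set is a product of nonempty closed convex sets. Summing the players' first-order inequalities shows that the equilibria are exactly the minimizers of $\Phi$.

For $y(0)=0$, Hardy's inequality gives $\int e^{-\tau/\varepsilon}y^2\le4\varepsilon^2\int e^{-\tau/\varepsilon}y'^2$. Hence $\Phi$ is strongly convex once the initial data are fixed, and each problem has exactly one equilibrium.

The Euler–Lagrange equation of $\Phi$ is $Q(\partial_\tau)x=Px$. By (7) and (8), the function $x=F_\tau(P)\gamma^0$ solves it with the required initial data. This function and its derivatives grow at an exponential rate below $1/(2\varepsilon)$. Integration by parts therefore leaves no terms at infinity, so $x$ is the unconstrained minimizer. If feasible, it is also the constrained minimizer. Exponential synchronization follows from Lemma 7(a), since the eigenvalue $1$ of $P$ is simple and $F_\tau(1)=1$. ∎

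### B. Coefficient Estimates

For $f=\sum_{j\ge0}f_jz^j$, let $\|f\|_A=\sum_j|f_j|$. Then $\|f(P)\|\le\|f\|_A$ on every network.

**Lemma 8.**

(a) For $\tau\le1$, we have $\|F_\tau^{(k)}\|_A\le C$. There is $K_0$ such that, for $\tau\ge1$, the coefficients of $F_\tau^{(k)}$ of index at least $K_0\tau$ have absolute sum at most $1$.

(b) If $\kappa>0$, then $\|F_\tau\|_A\le C$.

(c) If $\kappa=0$, then $\|F_\tau\|_A\asymp\tau^{1/8}$ for $\tau\ge1$.

(d) If $\kappa\ge0$, then $\|F_\tau^{(k)}\|_A\le C$ for $k=1,2$. For fixed $\beta\le1/2$, this is uniform in $\varepsilon\in(0,1]$.

*Proof.* Fix $\varrho\in(1,z_0)$. By (8), $|F^{(k)}_\tau|\le Ce^{C\tau}$ on $|z|=\varrho$. The $j$th coefficient is therefore at most $Ce^{C\tau}\varrho^{-j}$, which proves (a).

Let $\tau\ge1$, $n=\lfloor\tau\rfloor$ and $u(\phi)=e^{-\mathrm in\phi}F_\tau^{(k)}(e^{\mathrm i\phi})$. Split the coefficients at $|j-n|=m$, where $m\ge1$. The Cauchy–Schwarz inequality and Parseval's identity give
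$$\|F_\tau^{(k)}\|_A\le C\big(m^{1/2}\|u\|_{L^2}+m^{-1/2}\|u'\|_{L^2}\big).$$
By Lemma 7, up to exponentially small errors, only the term $U\mu_1^ke^{\tau\mu_1-\mathrm in\phi}$ near $\phi=0$ contributes. The derivative of its exponent is $O(1+\tau\kappa|\phi|+\tau\phi^2)$. With (13), we obtain the following bounds, up to constants.

| Case | Main term | Its derivative | $L^2$ norms | $m$ |
|---|---|---|---|---|
| (b) | $e^{-c\tau\phi^2}$ | $(1+\tau\lvert\phi\rvert)e^{-c\tau\phi^2}$ | $\tau^{-1/4},\ \tau^{1/4}$ | $\tau^{1/2}$ |
| (c) | $e^{-c\tau\phi^4}$ | $(1+\tau\phi^2)e^{-c\tau\phi^4}$ | $\tau^{-1/8},\ \tau^{3/8}$ | $\tau^{1/2}$ |
| (d) | $\lvert\phi\rvert e^{-c\tau\phi^4}$ | $(1+\tau\phi^2)e^{-c\tau\phi^4}$ | $\tau^{-3/8},\ \tau^{3/8}$ | $\tau^{3/4}$ |

These choices of $m$ prove all the upper bounds. Uniformity in (d) follows from Lemma 7(d), with $\varrho=9/8$ for $\tau\le1$.

For the lower bound in (c), we may take $\tau$ large, since $\|F_\tau\|_A\ge F_\tau(1)=1$. Let $I=[\tau^{-1/4},2\tau^{-1/4}]$ and $\vartheta(\phi)=\operatorname{Im}\mu_1(e^{\mathrm i\phi})$. By (12), on $I$ we have $\tau\operatorname{Re}\mu_1=O(1)$ and $|\tau\vartheta''|\ge c\tau^{3/4}$. The first fact and (11) give
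$$\Big|\int_IF_\tau(e^{\mathrm i\phi})e^{-\mathrm i\tau\vartheta(\phi)}d\phi\Big|\ge c\tau^{-1/4}.$$
Van der Corput's lemma [15, Ch. VIII] states that $|\int_Ie^{\mathrm i\Psi}|\le8\lambda^{-1/2}$ if $\Psi$ is real and smooth with $|\Psi''|\ge\lambda$ on $I$. Apply it to $\Psi=j\phi-\tau\vartheta$ for each $j$. The same integral is then at most $C\tau^{-3/8}\|F_\tau\|_A$, which proves (c). ∎

### C. A Resolvent Bound for All Networks

For $0<\eta<1$ and $r\ge0$, let $\mathcal E_{\eta,r}$ be the filled ellipse bounded by
$$\phi\longmapsto\frac{\cosh((1-\eta)r+\mathrm i\phi)}{\cosh r}.$$
Its semi-axes are $\cosh((1-\eta)r)/\cosh r$ and $\sinh((1-\eta)r)/\cosh r$. In particular, $\mathcal E_{\eta,0}=[-1,1]$. Since $|\cosh\xi-1|+|\cosh\xi+1|=2\cosh\operatorname{Re}\xi$, for $r>0$ we have
$$z\in\mathcal E_{\eta,r}\iff\theta(z,r)\ge\eta .$$
Set $W_\eta=\bigcup_{r\ge0}\mathcal E_{\eta,r}\subset\overline{\mathbb D}$.

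**Lemma 9.**

(a) The set $W_\eta$ is compact and convex.

(b) For $w\in W_\eta$ and real $\psi$, we have $\operatorname{Re}(e^{-\mathrm i\psi}w)\le h(\psi)$, where $h\ge0$ and
$$h(\psi)^2=\begin{cases}\cos^2\psi,&\sin^2\psi\le\eta,\\ (1-\eta)(\eta/\sin^2\psi)^\eta,&\sin^2\psi\ge\eta.\end{cases} \tag{14}$$
In particular, $|\operatorname{Im}w|\le\eta^{-1/2}(1-|\operatorname{Re}w|)$.

(c) If $\eta<\eta'<1$ and $z\in\partial W_\eta$, then $\operatorname{dist}(z,W_{\eta'})\ge c_\eta(\eta'-\eta)|1-z^2|$, where $c_\eta>0$ depends only on $\eta$.

*Proof.* (a) Put $\delta=1-\eta$. The ellipses vary continuously and shrink to $0$ as $r\to\infty$, so $W_\eta$ is compact. The support function $h_r$ of $\mathcal E_{\eta,r}$ satisfies
$$h_r(\psi)^2=\frac{\cosh^2\delta r-\sin^2\psi}{\cosh^2r}=\frac{\cosh2\delta r+\cos2\psi}{\cosh2r+1}.$$
The last numerator is strictly concave as a function of $\cosh2r$, because its derivative $\delta\sinh(2\delta r)/\sinh(2r)$ is strictly decreasing. Hence, for each $\psi$, exactly one $r$ maximizes $h_r(\psi)$.

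A boundary point of the convex hull of $W_\eta$ is a convex combination of points of $W_\eta$ on one supporting line. These points all lie in the single maximizing ellipse, so the boundary point belongs to $W_\eta$. Since $W_\eta$ is star-shaped about $0$, it equals its convex hull.

(b) Put $y=\cosh^{-2}r\le1$ and $v=\sin^2\psi$. From $\cosh\delta r\le(\cosh r)^\delta$ we get $h_r^2\le y^\eta-vy$. If $v\le\eta$, the inequality $y^\eta\le1-\eta+\eta y$ gives $h_r^2\le1-v$. If $v\ge\eta$, the same inequality applied to $vy/\eta$ gives
$$y^\eta\le(\eta/v)^\eta(1-\eta+vy)\le(1-\eta)(\eta/v)^\eta+vy.$$
This proves the bound by $h$. The four directions with $v=\eta$ give the last assertion.

(c) Let $\rho=(1-\eta')/(1-\eta)$ and $w=x+\mathrm iy\in W_{\eta'}$. Comparing semi-axes, and using $\sinh(\rho u)\le\rho\sinh u$, shows that $x+\mathrm iy/\rho\in W_\eta$.

The convex set $W_\eta$ contains $\pm1$ and a disc of some radius $c_0$ about $0$. It therefore contains the disc of radius $c_0(1-|x|)$ about $x$. Since $w=\rho(x+\mathrm iy/\rho)+(1-\rho)x$, it also contains the disc of radius $c_0(1-\rho)(1-|x|)$ about $w$. Hence
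$$|z-w|\ge c_0(\eta'-\eta)(1-|x|).$$
Finally, $1-|\operatorname{Re}z|\le1-|x|+|z-w|$, and (b) gives $|1-z^2|\le C_\eta(1-|\operatorname{Re}z|)$. Together these prove (c). ∎

**Lemma 10.** On every network, for $z\notin W_\eta$,
$$\|(z-P)^{-1}\|\le\frac{M^{\eta/2}}{\operatorname{dist}(z,W_\eta)}. \tag{15}$$
Let $\Gamma$ be a rectifiable Jordan curve whose closed interior contains $W_\eta$ and which meets $W_\eta$ at most at $\pm1$. If $f$ is holomorphic near the closed interior and vanishes on $\Gamma\cap\{\pm1\}$, then
$$\|f(P)\|\le M^{\eta/2}\int_\Gamma\frac{|f(z)|}{\operatorname{dist}(z,W_\eta)}\,|dz|. \tag{16}$$

*Proof.* Let $p=2/\eta$ and $\|x\|_p=1$. Since the network is undirected,
$$w:=\sum_id_i(Px)_i\bar x_i|x_i|^{p-2}=\sum_i\sum_{j\in\mathcal N_i}\tfrac12\big(x_j\bar x_i|x_i|^{p-2}+x_i\bar x_j|x_j|^{p-2}\big).$$
Suppose first that no entry of $x$ vanishes. For a pair $(i,j)$, write $|x_i|^p=\rho e^r$, $|x_j|^p=\rho e^{-r}$ and $\phi=\arg(x_j\bar x_i)$. The corresponding summand equals
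$$\frac{|x_i|^p+|x_j|^p}{2}\cdot\frac{\cosh((1-\eta)r+\mathrm i\phi)}{\cosh r}.$$
The first factors sum to $1$, and the second factor lies in $\mathcal E_{\eta,|r|}$. By Lemma 9(a), $w\in W_\eta$. By continuity, this holds for all unit vectors $x$.

Hölder's inequality now gives $\|(z-P)x\|_p\ge|z-w|\ge\operatorname{dist}(z,W_\eta)$. Together with $\|x\|\le\|x\|_p\le M^{1/p}\|x\|$, this proves (15).

The identity $f(P)=\frac1{2\pi\mathrm i}\int_\Gamma f(z)(z-P)^{-1}dz$ holds on each eigenvector of $P$. Indeed, for an eigenvalue on $\Gamma$ the singularity is removable and both sides vanish. This proves (16). ∎

### D. Proof of Theorem 3(iii)

*The exponent.* Since $\kappa<0$, (6) gives an $\omega>0$ with $|Q(\mathrm i\omega)|<1$. By (10), $\theta(Q(\mathrm i\omega),r)>0$ for all large $r$. Hence $\Theta>0$.

Fix $\eta\in(0,\Theta)$ and consider the pairs $(\omega,r)\in(0,\infty)^2$ with $Q(\mathrm i\omega)\in\mathcal E_{\eta,r}$. Since $Q(\mathrm i\omega)=1+\mathrm i\omega+O(\omega^2)$, Lemma 9(b) keeps $\omega$ away from $0$. The inequalities
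$$\omega\le\operatorname{Im}Q(\mathrm i\omega)\le\frac{\sinh((1-\eta)r)}{\cosh r}$$
then bound $\omega$ above and keep $r$ away from $0$ and $\infty$. So the supremum in (10) is attained. It is less than $1$, because $Q(\mathrm i\omega)$ is not real.

*Upper bound.* For $\Theta<\eta<1$, the connected set $W_\eta\setminus\{1\}$ avoids $\mathcal C$. By Lemma 7(a) and continuity, $s\le0$ on $W_\Theta$. By (6), $Q'$ does not vanish on the imaginary axis. Near a point where $s=0$, the two roots are therefore distinct and formula (11) applies. By compactness, $|F_\tau^{(k)}|\le C$ on $W_\Theta$ for all $\tau$.

On $W_\Theta$, Lemma 9(b) gives $\operatorname{Re}(1-z)\ge c|1-z|$. Near $1$ we have $\mu_1=z-1+O(|1-z|^2)$, so (11) yields
$$|F_\tau(z)-e^{-\tau(1-z)}|\le C|1-z|+C\tau|1-z|^2e^{-c\tau|1-z|}\le C|1-z|.$$
It also yields $|F_\tau^{(k)}(z)|\le C|1-z|$ for $k=1,2$.

Form $f$ from $F_\tau^{(k)}$ by subtracting $e^{-\tau(1-z)}$ if $k=0$, and then subtracting the multiple of $1-z$ that makes $f(-1)=0$. The subtracted functions have bounded $A$-norm. By Lemma 7(a), $f'$ is bounded near $-1$, uniformly in $\tau$. Hence $|f|\le C|1-z^2|$ on $W_\Theta$.

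Apply (16) with $\Gamma=\partial W_\Theta$ and $\eta=\Theta+(1-\Theta)/(2+\log M)$. By Lemma 9(c),
$$\sup_{\tau\ge0}\|F_\tau^{(k)}(P)\|\le CM^{\Theta/2}\log M\le CN^\Theta\log N. \tag{17}$$

*Lower bound.* Fix $\omega,r>0$ such that $z_*=Q(\mathrm i\omega)$ has $\theta_*:=\theta(z_*,r)>0$. Then $z_*$ is not real and $|z_*|<1$. Take layers $L_0,\dots,L_n$ of sizes $m_j=\lceil e^{rj}\rceil$, and link every vertex of $L_j$ to every vertex of $L_{j+1}$.

For large $n$, put $\mu=\mathrm i\omega+1/n$ and $z=Q(\mu)$. Define $\varphi_0=1$, $\varphi_1=z$ and
$$\frac{m_{j+1}\varphi_{j+1}+m_{j-1}\varphi_{j-1}}{m_{j+1}+m_{j-1}}=z\varphi_j,\qquad 1\le j<n.$$
Up to errors $O(e^{-rj})$ in its coefficients, this recurrence is
$$e^r\varphi_{j+1}+e^{-r}\varphi_{j-1}=2z\cosh(r)\,\varphi_j.$$
The characteristic roots of the latter are $e^{-r\pm\xi}$, where $\cosh\xi=z\cosh r$. They are uniformly distinct for $z$ near $z_*$, and the larger modulus is $e^{-r\theta(z,r)}$.

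In the corresponding eigenbasis, step $j$ multiplies the norm by at most $e^{-r\theta(z,r)}(1+Ce^{-rj})$. Since $\theta(z,r)=\theta_*+O(1/n)$, we obtain $|\varphi_j|\le Ce^{-r\theta_*j}$ for $j\le n$.

Regard $\varphi$ as the vector equal to $\varphi_j$ on $L_j$. Then
$$\operatorname{osc}\varphi\ge|1-z|\ge c,\qquad y:=(z-P)\varphi=y_n\mathbf 1_{L_n},\qquad |y_n|=|z\varphi_n-\varphi_{n-1}|\le Ce^{-r\theta_*n}.$$

For $\lambda\in[-1,1]$, the Laplace transform of $F_\tau(\lambda)$ at $\mu$ is $(\mu+a(\lambda))/\chi_\lambda(\mu)$. By (7),
$$\int_0^\infty e^{-\mu\tau}F_\tau(P)y\,d\tau=H(P)\varphi,\qquad H(\lambda):=\beta\varepsilon^2(\mu+a(\lambda))\chi_\lambda(\varepsilon^{-1}-\mu).$$
The function $H_1(\lambda)=(H(\lambda)-H(z))/(\lambda-z)$ is holomorphic and bounded, uniformly in $n$, on a fixed disc of radius greater than $1$. Hence $\|H_1\|_A\le C$, and
$$H(P)\varphi=H(z)\varphi-H_1(P)y=H(z)\varphi+O(|y_n|).$$

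As $n\to\infty$, $H(z)$ has a nonzero limit. Indeed, $\mathrm i\omega+a(z_*)$ is minus the second root of $\chi_{z_*}$, and that root is nonzero because $Q(0)\ne z_*$. Also, $\varepsilon^{-1}-\mathrm i\omega$ lies to the right of both roots of $\chi_{z_*}$.

Integrating by parts, we obtain
$$\int_0^\infty e^{-\mu\tau}F_\tau^{(k)}(P)y\,d\tau=\mu^kH(z)\varphi+O(|y_n|).$$
The spread of the right side is at least $c$. Since $\operatorname{Re}\mu=1/n$, it follows that
$$\sup_{\tau\ge0}\operatorname{osc}\big(F_\tau^{(k)}(P)\mathbf 1_{L_n}\big)\ge\frac{c}{n|y_n|}\ge\frac{c\,e^{r\theta_*n}}{n}. \tag{18}$$

Choose $(\omega,r)$ to attain $\Theta$, and take the largest $n$ for which the network has at most $N$ vertices. Then $e^{rn}\asymp N$, and the right side of (18) is at least $cN^\Theta/\log N$. ∎

For the statement on trees in Remark 4, choose $r$ large with $q=e^{2r}$ an integer. Replace the layered network by the rooted $q$-ary tree of depth $n$, with its generations as layers. The limiting recurrence then holds exactly, so (18) remains valid. The tree has $N\asymp e^{2rn}$ vertices, and its amplification is at least $cN^{\theta_*/2}/\log N$.

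### E. Proof of Theorem 3(ii)

*Lower bound.* Let $n=\lfloor\log N/(2\log\log N)\rfloor$ and $\tau=n/K_0$, and write $F_\tau=\sum_j f_jz^j$. Take two rooted $4n$-ary trees of depth $n$ and join them by an edge between two leaves. For large $N$, this network has at most $4(4n)^n\le N$ vertices.

Let $x$ equal $\operatorname{sign}f_j$ at depth $j$ in the first tree, and the opposite value in the second. For $j<n$, a random walk from the first root descends at each of its first $j$ steps with probability at least $3/4$. Hence $f_j(P^jx)_{\rm root}\ge|f_j|/2$. By Lemma 8(a),
$$(F_\tau(P)x)_{\rm root}\ge\tfrac12\|F_\tau\|_A-\tfrac32.$$
The value at the second root is the opposite, and $\operatorname{osc}x\le2$. Lemma 8(c) now gives $\operatorname{Amp}(N)\ge cn^{1/8}$.

*Upper bound.* Put
$$\eta=\frac{\log\log N}{100\log N},\qquad\text{so that}\qquad M^{\eta/2}\le(\log N)^{1/100}.$$
Let $K$ be a constant, chosen below. For $\tau\le K/\eta$, Lemma 8 gives $\|F_\tau(P)\|\le C\eta^{-1/8}$, which is the required bound. We now prove a smaller bound for $\tau\ge K/\eta$.

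With $h$ from (14), put $g=(1-h)/2$ and $S=|\sin\psi|$. Let $\Gamma$ be the curve $z=(1-g(\psi))e^{\mathrm i\psi}$. By Lemma 9(b), $\operatorname{dist}(z,W_\eta)\ge g$ on $\Gamma$. From (14) and $h\ge|\cos\psi|$, we obtain $|g'|\le C$ and
$$\tfrac14\min(S^2,\eta)\le g\le\tfrac12S^2,\qquad g\ge c\,\eta\log(1/\eta)\quad\text{if }S\ge\eta^{19/40}. \tag{19}$$
In particular, $\operatorname{dist}(z,\{\pm1\})\le CS$ on $\Gamma$.

The number $U'(1)$ is real. Write $\tau+U'(1)-1=m+\lambda$, where $m$ is an integer and $0\le\lambda<1$, and put
$$G_\tau(z)=\Big(\frac{1+z}2\Big)^2z^m(1-\lambda+\lambda z).$$
For large $N$ we have $m\ge\tau/2$ and $\|G_\tau\|_A=1$. With $\zeta=\log z$, we have $G_\tau=e^{(\tau+U'(1))\zeta}(1+O(\zeta^2))$ near $1$. Hence (12) and (13) give, on $\Gamma$ near $1$,
$$|Ue^{\tau\mu_1}-G_\tau|\le C(S^2+\tau S^3)e^{-c\tau g}.$$

Let $p_\tau$ be the polynomial of degree at most three that matches $F_\tau-G_\tau$ to first order at $\pm1$. At $1$ it matches $(1-U)e^{\tau\mu_2}$, and at $-1$ it matches $F_\tau$. By Lemma 7, its coefficients are $O(e^{-c\tau})$. We claim that $f=F_\tau-G_\tau-p_\tau$ satisfies
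$$|f|\le C(S^2+\tau S^3)e^{-c\tau g}\qquad\text{on }\Gamma. \tag{20}$$
Near $1$, the remaining term $(1-U)e^{\tau\mu_2}-p_\tau$ is $O(S^2e^{-c\tau})$. Near $-1$, we have $F_\tau-p_\tau=O(S^2e^{-c\tau})$ and $|G_\tau|\le CS^2e^{-mg}$. Elsewhere $S\ge c$, $|G_\tau|\le e^{-mg}$, and both $F_\tau$ and $p_\tau$ are $O(e^{-c\tau})$. This proves (20).

By (16),
$$\|F_\tau(P)\|\le C+C(\log N)^{1/100}\int_{-\pi}^{\pi}\frac{(S^2+\tau S^3)e^{-c\tau g}}{g}\,d\psi .$$
We estimate the integral on three ranges, using (19).

- For $S\le\eta^{1/2}$, the integrand is at most $C(1+\tau Se^{-c\tau S^2})$. This range contributes $O(1)$.
- For $\eta^{1/2}\le S\le\eta^{19/40}$, use $\tau e^{-c\tau g}\le C/g$. The integrand is at most $C(S^2/\eta+S^3/\eta^2)$, so this range contributes $O(\eta^{-1/10})$.
- For $S\ge\eta^{19/40}$, the integrand is at most $Cg^{-2}e^{-c\tau g/2}\le C\eta^{c'K-2}$, where $c'>0$ does not depend on $K$. With $K=2/c'$, this range contributes $O(1)$.

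Thus $\|F_\tau(P)\|\le C(\log N)^{11/100}$ for $\tau\ge K/\eta$. Since $11/100<1/8$, the proof is complete. ∎

### F. Proof of Proposition 6

Constants here may also depend on $B$ and $D$. By Lemma 8(a), we may assume $\tau\ge1$. Fix a vertex $i$ and replace the network by the subgraph induced on the ball of radius $n=\lceil K_0\tau\rceil$ about $i$. This does not change $(P^jx)_i$ for $j\le n$. By Lemma 8(a), it changes $(F_\tau^{(k)}(P)x)_i$ by at most $2\|x\|$. We may therefore assume $M\le C\tau^D$.

Write $\ell=1-z$ and $\mu_1=-\ell+\ell\,m(\ell)$. The function $m$ is analytic, $m(0)=0$, and $|m|\le1/2$ on some interval $[0,\ell_0]$. Let $J=\lceil D/2\rceil$. Taylor expansion in $\ell$, at fixed $v\ge0$, gives
$$U\mu_1^ke^{v\,m(\ell)}=\sum_{j<J}\ell^jq_j(v)+O\big(\ell^J(1+v)^Je^{v/2}\big),$$
where the $q_j$ are polynomials and $q_0$ is constant. Set $v=\tau\ell$ and multiply by $e^{-v}$. By Lemma 7,
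$$F_\tau^{(k)}(1-\ell)=\sum_{j<J}\ell^jq_j(\tau\ell)e^{-\tau\ell}+O(\tau^{-J})$$
uniformly for $0\le\ell\le2$. For $\ell\ge\ell_0$ this holds because all terms are exponentially small.

Now evaluate at $P$. The remainder has norm $O(\tau^{-J})$ for $\|\cdot\|_2$, so its maximum norm is at most $CM^{1/2}\tau^{-J}\le C$. The term $j=0$ is a constant multiple of the contraction $e^{-\tau(I-P)}$.

For $j\ge1$, take $\eta=1/(D+1)$ and let $\Gamma$ bound the triangle
$$\operatorname{Re}z\ge-2,\qquad|\operatorname{Im}z|\le2\eta^{-1/2}(1-\operatorname{Re}z).$$
By Lemma 9(b), both $\operatorname{Re}(1-z)$ and $\operatorname{dist}(z,W_\eta)$ are at least $c|1-z|$ on $\Gamma$. By (16), the $j$th term has norm at most
$$CM^{\eta/2}\int_\Gamma|1-z|^{j-1}e^{-c\tau|1-z|}\,|dz|\le C\tau^{1/2-j}\le C.\qquad∎$$

## References

[1] M. Aramyan, A. Manucharyan, L. Poghosyan, T. Bakaryan, and N. Hovakimyan, "Game-theoretic coordination for time-critical missions of UAV systems," arXiv:2504.09022, 2025.

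[2] L. Poghosyan, A. Manucharyan, M. Aramyan, N. Hovakimyan, and T. Bakaryan, "Distributed MPC for coordinated path-following," arXiv:2603.24748, 2026.

[3] I. Kaminer, A. M. Pascoal, E. Xargay, N. Hovakimyan, V. Cichella, and V. Dobrokhodov, *Time-Critical Cooperative Control of Autonomous Air Vehicles*. Butterworth-Heinemann, 2017.

[4] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[5] B. Besselink and S. Knorn, "Scalable input-to-state stability for performance analysis of large-scale networks," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[6] J. Hansson and E. Tegling, "Closed-loop design for scalable performance of vehicular formations," *IEEE Trans. Control Netw. Syst.*, 2025.

[7] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

[8] V. Thomée, "Stability of difference schemes in the maximum-norm," *J. Differential Equations*, vol. 1, 1965.

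[9] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, vol. 123, 1995.

[10] M. Haase, P. C. Kunstmann, and H. Vogt, "On the numerical range of generators of symmetric $L_\infty$-contractive semigroups," *Arch. Math.*, vol. 107, 2016.

[11] A. Figà-Talamanca and M. A. Picardello, *Harmonic Analysis on Free Groups*. Marcel Dekker, 1983.

[12] P. Kumar and S. K. Rano, "Dynamics of semigroups generated by analytic functions of the Laplacian on homogeneous trees," *C. R. Math.*, vol. 361, 2023.

[13] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*. Princeton University Press, 2005.

[14] F. Bauer, B. Hua, and M. Keller, "On the $l^p$ spectrum of Laplacians on graphs," *Adv. Math.*, vol. 248, 2013.

[15] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.
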